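\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\e}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\di}{dist}
\DeclareMathOperator{\ext}{ext}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor}{Corollary}

\begin{document}

\noindent{\Large\bf The cluster sets of Gaussian convex hulls}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Let $X=\{X_n\}$ be a sequence of centered Gaussian vectors in a real separable Banach space $(\B,|\cdot|)$. They are independent unless the contrary is stated. Put
$$
K_n=\frac1{b(n)}\co\{X_1,\dots,X_n\},\qquad b(n)=\sqrt{2\ln n}\ \ (n\ge2),\quad b(1)=1,
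$$
where $\co$ is the closed convex hull. We regard $K_n$ as a point of the space $\cK$ of nonempty convex compact sets with the Hausdorff metric $d_H$. A set $K$ is called symmetric if $K=-K$.

The almost sure convergence of $K_n$ is well understood:

-- For identically distributed vectors, Goodman's theorem \cite{G} gives the concentration ellipsoid as the limit.

-- Davydov and Paulauskas \cite{DP1,DP2} obtained the same limit under weak dependence and weak convergence of the $X_n$. They also realized every symmetric polytope as a limit when weak convergence is dropped.

-- Davydov \cite{D} realized every symmetric $V\in\cK$ as a limit, with $\sup_n\E|X_n|^2<\infty$.

No further limits are possible. An almost sure limit is nonrandom by the zero-one law, and is then symmetric because $X$ and $-X$ have the same distribution. This argument does not apply to limits along random subsequences. One can therefore ask how far the example of \cite{D} extends to the \emph{cluster set} $C(X)\subset\cK$, the set of all limit points of $\{K_n\}$.

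We show that symmetry can be lost, and we compute how much variance is needed to lose it. For $K\in\cK$ containing $0$, define
$$
r_K(x)=\max\{r\in[0,1]:-rx\in K\},\qquad
A(K)=\sum_{x\in\ext K}\bigl(1-r_K(x)^2\bigr)|x|^2 .
$$
The sum runs over all extreme points and may be infinite. It vanishes exactly for symmetric $K$. Write $\ln_3n=\ln\ln\ln n$. Theorem \ref{T1} implies that, with probability 1, every limit point $K$ satisfies
\begin{equation}\label{intro}
\limsup_n\frac{\ln_3n}{\ln n}\,\E|X_n|^2\ \ge\ A(K),
\end{equation}
and for each $K\ni0$ there is a sequence giving equality. Theorem \ref{T2} describes all cluster sets of almost surely relatively compact sequences $\{K_n\}$. Under the moment condition of \cite{D} they are the compact connected families of symmetric sets, and Davydov's theorem is the case of a one-point family. Without a moment condition, $K$ is a limit point of some relatively compact sequence exactly when $0\in K$ and $A(K)<\infty$. Thus every polytope containing $0$ occurs in this way, whereas an off-center disc never does. Theorem \ref{T3} gives the sharp counterpart of \eqref{intro} for dependent, jointly Gaussian vectors.

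For normalized sums, the possible cluster sets have been studied by Einmahl and Kuelbs \cite{EK1,EK2}. For convex hulls of random walks, see \cite{CSSW} and its references. We borrow from the theory for sums the use of the zero-one law and of series over geometric blocks. We know of no earlier description of the cluster sets of $\{K_n\}$ outside the convergent case.

\section{The main results}

For a centered Gaussian vector $Y$ let $\sigma(Y)^2=\sup_{|\theta|\le1}\E\theta(Y)^2$, where $\theta\in\B^*$. Then $\sigma(Y)^2\le\E|Y|^2$, with equality if $Y$ is concentrated on a line. Define
$$
\tau(X)=\limsup_n\,\sigma(X_n)\sqrt{\frac{\ln_3n}{\ln n}}\ \in[0,\infty].
$$
We write $B(x,\e)$ and $K^\e$ for open neighborhoods, $h_K(\theta)=\max_K\theta$ for the support function, $\|K\|=\max_K|x|$, and $\Psi$ for the standard normal tail. Fix a countable symmetric weak$^*$ dense subset $\Theta$ of the dual unit ball. Then $d_H(K,K')=\sup_\Theta|h_K-h_{K'}|$.

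Given $\kappa>1$, put
$$
\nu_\ell=\max\{n:b(n)\le\kappa^\ell\},\qquad \Delta_\ell=(\nu_{\ell-1},\nu_\ell],\qquad
\bar\sigma_\ell=\kappa^{-\ell}\max_{k\le\nu_\ell}\sigma(X_k).
$$
Since $\ln_3\nu_\ell\sim\ln\ell$, for every $t>\tau(X)$ we have
\begin{equation}\label{var}
\bar\sigma_\ell^2\le\frac{t^2}{2\ln\ell}\quad\text{for large }\ell .
\end{equation}

Let $H$ be the Cameron--Martin space of $Y$. For an open ball $U$ put $q(Y,U)=\inf\{|h|_H^2/2:h\in H\cap U\}$, with $\inf\emptyset=\infty$. The unit ball of $H$ has support function $(\E\theta(Y)^2)^{1/2}$. In particular $|h|\le\sigma(Y)|h|_H$. This, and separation of $U$ from the balls of $H$ that miss it, give
\begin{equation}\label{upper}
q(Y,B(x,\e))\ge\frac{(|x|-\e)^2}{2\sigma(Y)^2}\quad(|x|>\e),\qquad
\PP\{Y\in U\}\le e^{-q(Y,U)} .
\end{equation}
We also use the standard consequence of the Cameron--Martin formula
\begin{equation}\label{shift}
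\PP\{|Y-h|<\e\}\ge e^{-|h|_H^2/2}\,\PP\{|Y|<\e\},\qquad h\in H.
\end{equation}
See \cite{B} for these and the other general facts on Gaussian measures used below.

\subsection{The possible limit points}

\begin{teo}\label{T1}
Let $\tau\in[0,\infty]$ and $\mathcal A_\tau=\{K\in\cK:0\in K,\ A(K)\le\tau^2\}$.

{\rm(a)} If the $X_n$ are independent and $\tau(X)\le\tau$, then $C(X)\subset\mathcal A_\tau$ a.s.

{\rm(b)} There are independent $X_n$, each concentrated on a line, such that $\tau(X)\le\tau$ and $C(X)=\mathcal A_\tau$ a.s.
\end{teo}

We first record that extreme points must be approached by sample points.

\begin{lem}\label{Lext}
If $F_n$ are finite sets, $\co F_n\to K$ in $\cK$ and $x\in\ext K$, then $\di(x,F_n)\to0$.
\end{lem}

\noindent{\bf Proof.} Otherwise $F_n\cap B(x,2\e)=\emptyset$ along a subsequence. These $F_n$ lie in shrinking neighborhoods of the compact set $D=K\setminus B(x,\e)$, so $K=\co D$. Milman's converse to the Krein--Milman theorem gives $\ext K\subset D$, a contradiction. \hfill$\Box$

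\medskip
\noindent{\bf Proof of Theorem \ref{T1}(a).} Every limit point contains $0$, since $X_1/b(n)\to0$. So we may assume $\tau<\infty$.

Call a \emph{test} a finite collection of disjoint balls $U_i=B(y_i,\e)$ with $|y_i|>\e$, numbers $\rho_i\in(0,1)$ and $\alpha_i>0$, and functionals $\theta_i\in\Theta$, such that
$$
-\rho_iU_i\subset\{\theta_i>\alpha_i\},\qquad \sum_i(1-\rho_i^2)(|y_i|-\e)^2>\tau^2 .
$$
Fix a test and $\kappa>1$. For given $\ell$ put $Y_k=X_k/\kappa^\ell$. Let $E_\ell$ be the event that, for some $n\le\nu_\ell$, the set $\{Y_1,\dots,Y_n\}$ meets every $U_i$ and misses every half-space $\{\theta_i>\alpha_i\}$. We claim that $\sum_\ell\PP(E_\ell)<\infty$.

Choose $t>\tau$ and $\eta>0$ such that, with $g_i=(|y_i|-\e)^2/t^2$,
$$
\rho_i^2+2\eta<1,\qquad \gamma:=\sum_i(1-\rho_i^2-2\eta)g_i>1.
$$
Let $q_{ik}=q(Y_k,U_i)$. By \eqref{var} and \eqref{upper}, $q_{ik}\ge g_i\ln\ell$ for large $\ell$ and all $k\le\nu_\ell$. Let $n^*\in[0,\nu_\ell]$ be the largest integer for which
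\begin{equation}\label{nstar}
\sum_{k\le n^*}e^{-(\rho_i^2+2\eta)q_{ik}}\le1\quad\text{for all }i.
\end{equation}
Disjoint balls must be hit by different vectors. Hence the probability that $\{Y_1,\dots,Y_{n^*}\}$ meets every $U_i$ is at most
$$
\prod_i\sum_{k\le n^*}e^{-q_{ik}}\le\prod_i\ell^{-(1-\rho_i^2-2\eta)g_i}=\ell^{-\gamma}.
$$

If $n^*<\nu_\ell$, take an $i$ for which \eqref{nstar} fails at $n^*+1$. Every $h\in U_i$ in the Cameron--Martin space of $Y_k$ satisfies
$\alpha_i<\theta_i(-\rho_ih)\le\rho_i|h|_H(\E\theta_i(Y_k)^2)^{1/2}$. Therefore
$$
\PP\{\theta_i(Y_k)>\alpha_i\}\ge\Psi\bigl(\rho_i\sqrt{2q_{ik}}\bigr)\ge c\,e^{-(\rho_i^2+\eta)q_{ik}},
$$
where $c>0$ does not depend on $k$ or $\ell$. The sum over $k\le n^*+1$ is at least $c\ell^{\eta g_i}$. So these vectors all miss the half-space with probability at most $\exp(-c\ell^{\eta g_i})$. Separating the cases $n\le n^*$ and $n>n^*$, we get
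$$
\PP(E_\ell)\le\ell^{-\gamma}+\exp\bigl(-c\ell^{\eta\min_ig_i}\bigr),
$$
which proves the claim.

Restrict the $y_i$ to a countable dense set and take $\e,\rho_i,\alpha_i,\kappa$ rational. With probability 1, for every such choice only finitely many $E_\ell$ occur. Suppose that on this event some limit point $K$ has $A(K)>\tau^2$. There are finitely many distinct nonzero $x_i\in\ext K$ and rational $\rho_i\in(r_K(x_i),1)$ with $\sum(1-\rho_i^2)|x_i|^2>\tau^2$. As $-\rho_ix_i\notin K$, we can choose $\theta_i$ and $\alpha_i$ with
$$
0\le h_K(\theta_i)<\alpha_i<\theta_i(-\rho_ix_i).
$$
Small balls $U_i\ni x_i$ complete these data to a test. Take $\kappa$ so close to $1$ that the segment $[x_i/\kappa,x_i]$ lies in $U_i$ for each $i$. By Lemma \ref{Lext}, $E_\ell$ occurs whenever $K_n$ is close enough to $K$ for some $n\in\Delta_\ell$. This happens infinitely often, a contradiction. \hfill$\Box$

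\medskip
Part (b) needs a definition, which will also be used in Theorem \ref{T2}. Let $M\in\cK$ be symmetric. Let $(v_i,a_i)$ be an at most countable, possibly empty, list with
$$
v_i\in\B,\qquad a_i\ge0,\qquad \sqrt{a_i}\,v_i\in M .
$$
A system $(s,t)$ of numbers $s_i,t_i\ge0$ is \emph{admissible} if
\begin{equation}\label{adm}
\sum_i\bigl[(s_i^2-a_i)_++(t_i^2-a_i)_+\bigr]\le1,\qquad s_it_i=0\ \text{ whenever }a_i=0 .
\end{equation}
The sum is called the \emph{cost} of $(s,t)$. The sets
\begin{equation}\label{elem}
\co\Bigl(M\cup\bigcup_i[-s_iv_i,\,t_iv_i]\Bigr),\qquad (s,t)\text{ admissible},
\end{equation}
form the \emph{elementary family} with \emph{base} $M$ and \emph{amplitude} $\sup_i|v_i|$. The empty list gives the family $\{M\}$, of amplitude $0$. A family is \emph{of finite type} if its list is finite.

Decreasing the coordinates preserves admissibility. Multiplying them all by $\rho<1$ makes the cost at most $\rho^2$. Every compact member of a family is the limit of its truncations, and these belong to subfamilies of finite type.

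Condition \eqref{adm} comes from the following experiment.

\begin{lem}\label{Ltrial}
Fix $a_1,\dots,a_m\ge0$, $\delta>0$, and an admissible $(s,t)$ of cost less than $1$ with $s_i,t_i\ge\sqrt{a_i}$. A trial consists of $m$ groups of independent $N(0,1/(2\ln L))$ variables, the $i$th group having size $\lceil L^{a_i}\rceil$. Its outcome is $(S,T)$, where $[-S_i,T_i]$ is the convex hull of $0$ and the $i$th group.

Perform $L$ independent trials. With probability tending to $1$ as $L\to\infty$, every outcome is within $\delta$ of an admissible system, and some outcome is within $\delta$ of $(s,t)$, in the maximum norm.
\end{lem}

\noindent{\bf Proof.} For one such variable $\zeta$ and fixed $0\le u<u'$, we have $\PP\{\zeta\ge u\}\le L^{-u^2}$ and $\PP\{u\le\zeta\le u'\}=L^{-u^2+o(1)}$. A union bound gives, for all $u,u'\ge0$,
$$
\PP\{S_i\ge u,\ T_i\ge u'\}\le4L^{-(u^2-a_i)_+-(u'^2-a_i)_+}.
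$$
Round the coordinates of $(S,T)$ down to multiples of $\delta$, and truncate them at a fixed multiple of $\delta$ exceeding $\max_i\sqrt{a_i+1}$. If the result is admissible, no truncation took place, and it is within $\delta$ of $(S,T)$. Otherwise its cost exceeds $1$, because $S_iT_i=0$ automatically when $a_i=0$. There are finitely many such results, each of probability $o(1/L)$. This proves the first assertion.

For the second, take $0<\delta'<\delta/2$. If $a_i>0$, require one variable of group $i$ to lie in $[t_i+\delta',t_i+2\delta']$, one in $[-s_i-2\delta',-s_i-\delta']$, and all others to have modulus less than $\sqrt{a_i}+\delta'$. This has probability
$$
L^{2a_i-(s_i+\delta')^2-(t_i+\delta')^2+o(1)}.
$$
If $a_i=0$, require the single variable to be within $\delta$ of $t_i-s_i$. This has probability at least $L^{-s_i^2-t_i^2+o(1)}$. Since the cost is less than $1$, for small $\delta'$ and large $L$ a trial meets all the requirements with probability at least $L^{c-1}$, where $c>0$. \hfill$\Box$

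\begin{lem}\label{Lconstr}
Let $\cS\subset\cK$ be a nonempty connected family of symmetric sets. Let $\cD\supset\cS$ be the closure of a union of elementary families of finite type, with bases in $\cS$ and amplitudes at most $\tau$. Then there are independent $X_n$, each concentrated on a line, such that $\tau(X)\le\tau$ and a.s.
$$
\di(K_n,\cD)\to0,\qquad C(X)=\cD .
$$
If $\tau=0$ and $\cS$ is bounded, we can also have $\sup_n\E|X_n|^2<\infty$.
\end{lem}

\noindent{\bf Proof.} Enumerate a countable dense subset of the union, repeating each element infinitely often. Join the bases corresponding to the $j$th and $(j+1)$th terms by a finite chain in $\cS$ with steps less than $1/j$, and regard each set $M$ in the chain as the family $\{M\}$. We obtain families $\cF_p\subset\cD$ of finite type with bases $M_p$, and sets $F_p\in\cF_p$, such that $d_H(M_p,M_{p+1})\to0$ and $\{F_p\}$ has cluster set $\cD$.

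Stage $p$ of the construction occupies the indices $N_p\le n<N_{p+1}$. Vectors not specified below, including $X_1$, are zero. All the normal variables used are independent.

\emph{Odd indices.} They produce the base, by the method of \cite{DP2,D}. Let $P_p$ be a symmetric polytope with $m_p$ vertices and $d_H(P_p,M_p)\le1/p$. For odd $n$ in stage $p$ put $X_n=\xi_nz_n$, where $\{\xi_n\}$ is a standard normal sequence and $z_n$ runs cyclically through the vertices of $P_p$. Let $\eta_p=1/(p(1+\|P_p\|))$. We require $N_p$ to be so large that $\|P_p\|^4\le\ln N_p$ and that, with probability at least $1-2^{-p}$, the following holds for all $n\ge N_p$:

-- $|\xi_n|\le(1+\eta_p)b(n)$;

-- each interval of at least $n/4$ integers in $[1,n]$ contains, in each residue class modulo $2m_p$, an index $k$ with $\xi_k\ge(1-\eta_p)b(n)$.

\noindent This is possible because, for fixed $p$, both failure probabilities are summable in $n$.

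\emph{Even indices.} Suppose $N_p$ has been chosen. If $\cF_p$ has amplitude $0$, no trials are made. Otherwise let $(v_i,a_i)$ be its list. Shrink the system defining $F_p$ slightly, then raise its coordinates to $\sqrt{a_i}$ where necessary. We obtain a system $(s,t)$ as in Lemma \ref{Ltrial} whose set \eqref{elem} is within $1/p$ of $F_p$. Take
$$
\delta=\frac1{p\max_i|v_i|},\qquad C_p=2+\sup_{F\in\cF_p}\|F\|,\qquad D=pC_p .
$$
Trial $u$, for $u=1,\dots,L$, is placed on the first $\sum_i\lceil L^{a_i}\rceil$ even indices $n$ with $b(n)\ge D^{L+u}$. A variable $\zeta$ of its $i$th group gives the vector $X_n=D^{L+u}\zeta v_i$. Choose $L$ so large that the conclusion of Lemma \ref{Ltrial} has probability at least $1-2^{-p}$, and that for each $u$ the indices of trial $u$ exceed $N_p$ and satisfy
\begin{equation}\label{place}
b(n)\le(1+1/D)D^{L+u},\qquad \ln_3n\le(1+1/p)\ln L .
\end{equation}
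The first inequality can be arranged because a trial has polynomial length in $L$ and starts after $\exp(D^{2L}/2)$. The second follows from $\ln n\le D^{4L+2}$. At these indices
$$
\E|X_n|^2=\frac{D^{2(L+u)}|v_i|^2}{2\ln L}\le(1+1/p)\,|v_i|^2\,\frac{\ln n}{\ln_3n}.
$$

Finally, take $N_{p+1}\ge2N_p$ beyond all these trials. Take it so large that, with probability at least $1-2^{-p}$, the trial vectors of stage $p$ and all $X_k$ with $k<N_p$ have norm at most $b(N_{p+1})/p$. This completes the induction, and the assertions about variances hold.

Almost surely, all the events above occur for all large $p$. Let $n$ be in stage $p$. The errors below are uniform in $n$ as $p\to\infty$. After division by $b(n)$, the vectors with $k<N_{p-1}$ and the trial vectors of stage $p-1$ are $o(1)$. The odd vectors of stages $p-1$ and $p$ lie within $o(1)$ of $M_p$. Their hull with $0$ contains $(1-\eta_{p'})P_{p'}$ for $p'=p-1$ or $p'=p$, since one of these stages contains at least $n/4$ indices of $(n/2,n]$. This hull is therefore within $o(1)$ of $M_p$.

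Among the trials of stage $p$ begun by time $n$, all but the last contribute vectors of norm at most $C_p/D=1/p$. The last contributes subsegments of the $[-S_iv_i,T_iv_i]$ containing $0$. Hence $\di(K_n,\cF_p)=o(1)$. At the end of a trial with outcome within $\delta$ of $(s,t)$, \eqref{place} gives $d_H(K_n,F_p)=o(1)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T1}(b).} Let $0\in K$ and $A(K)<\infty$. Put $M=K\cap(-K)$. The extreme points $x_i$ of $K$ outside $M$ give the positive terms of $A(K)$, so there are at most countably many. Write $r_i=r_K(x_i)$, and suppose that $c_i>0$ satisfy
\begin{equation}\label{ci}
\sum_i(1-r_i^2)|x_i|^2/c_i^2\le1 .
\end{equation}
Then $K$ belongs to the elementary family with base $M$ and list
\begin{equation}\label{list}
v_i=c_ix_i/|x_i|,\qquad a_i=r_i^2|x_i|^2/c_i^2 ,
\end{equation}
as is seen by taking $s_i=0$, $t_i=|x_i|/c_i$. We may choose $c_i=\sqrt{A(K)}$, the list being empty when $A(K)=0$.

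Apply Lemma \ref{Lconstr} with all symmetric sets as $\cS$, and with all families of finite type and amplitude at most $\tau$. Then $\cD\supset\mathcal A_\tau$. For $\tau=\infty$ we use here that polytopes containing $0$ are dense in $\mathcal A_\infty$. Part (a) gives the reverse inclusion. \hfill$\Box$

\subsection{The possible cluster sets}

Call an independent sequence $X$ \emph{regular} if $\{K_n\}$ is a.s.\ relatively compact in $\cK$. In finite dimension this means that $\sup_n|X_n|/b(n)<\infty$ a.s.

\begin{teo}\label{T2}
The cluster set of a regular sequence is a.s.\ nonrandom and compact. For $\tau\in[0,\infty]$ and a nonempty compact $\cC\subset\cK$, the following are equivalent.

{\rm(i)} $C(X)=\cC$ a.s.\ for some regular $X$ with $\tau(X)\le\tau$.

{\rm(ii)} $\cC$ is a union of elementary families of amplitude at most $\tau$, and its symmetric members form a connected set.

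For $\tau=0$, condition {\rm(ii)} says that $\cC$ is connected and consists of symmetric sets. In this case $X$ can be chosen with $\sup_n\E|X_n|^2<\infty$.
\end{teo}

\noindent{\bf Proof.} The implication (ii)$\Rightarrow$(i) and the last assertion follow from Lemma \ref{Lconstr} with $\cD=\cC$.

Now let $X$ be regular, with $\tau(X)\le\tau$. For fixed $K$, the variable $\liminf_nd_H(K_n,K)$ is unaffected by changing finitely many $X_k$, so it is a.s.\ constant. It is Lipschitz in $K$, and $\cK$ is separable. Hence $C(X)$ is a.s.\ equal to a nonrandom set $\cC$. By regularity, $\cC$ is compact and $\di(K_n,\cC)\to0$ a.s. Let $Q$ be the union of the members of $\cC$, which is a compact subset of $\B$, and let $R=\max_Q|x|$.

\medskip
\emph{Step 1: the individual vectors are small.}
We have $\di(X_n/b(n),Q)\to0$ a.s. By independence,
\begin{equation}\label{bc}
\sum_k\PP\{|X_k|>(R+1)b(k)\}<\infty .
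\end{equation}
Since $\PP\{|Y|>u\}\ge\Psi(u/\sigma(Y))$, it follows that $\sigma(X_n)/b(n)\to0$. On $Q$ the norm is uniformly approximated by maxima of finitely many functionals, so $X_n/b(n)\to0$ in probability. Thus for each $\e>0$
\begin{equation}\label{small}
\max_{k\le n}\frac{\sigma(X_k)}{b(n)}\to0,\qquad \max_{k\le n}\PP\{|X_k|\ge\e b(n)\}\to0 .
\end{equation}
Fernique's inequality $\PP\{|Y|\le u\}\PP\{|Y|>3u\}\le\PP\{|Y|>\sqrt2\,u\}^2$ shows that tripling $u$ at least halves $\PP\{|Y|>u\}$, once this probability is below $1/3$. Summing first over $\ell$ for fixed $k$, we deduce from \eqref{bc} that for every $\kappa>1$
\begin{equation}\label{sum}
\sum_\ell\PP\Bigl\{\max_{k\le\nu_\ell}|X_k|>(R+1)\kappa^\ell\Bigr\}<\infty .
\end{equation}
In particular, $\sum_\ell\Psi((R+1)/\bar\sigma_\ell)<\infty$.

\medskip
\emph{Step 2: the typical shapes.}
The variance of a maximum of Gaussian variables is at most their largest variance. Hence $\operatorname{Var}h_{K_n}(\theta)\to0$. Also, $h_{K_n}(\theta)$ and $h_{K_n}(-\theta)$ have the same law. The laws of the $K_n$ are tight, so every subsequence has a further subsequence converging in probability to a nonrandom symmetric member of $\cC$.

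Let $M_n$ minimize $\E\min(1,d_H(K_n,M))$ over symmetric $M\in\cC$. Then
\begin{equation}\label{typ}
d_H(K_n,M_n)\to0\quad\text{in probability}.
\end{equation}
By \eqref{small}, $d_H(K_n,K_{n+1})\to0$ in probability, and so $d_H(M_n,M_{n+1})\to0$. A sequence with vanishing steps in a compact metric space has a connected cluster set. Thus the cluster set $\cM\subset\cC$ of $\{M_n\}$ is connected.

Fix $K\in\cC$. The zero-one argument above applies equally to the pairs $(K_n,M_n)$. So there is $M\in\cM$ such that $(K,M)$ is a.s.\ a limit point of these pairs.

We claim that $M\subset K$. Otherwise there are $\theta\in\Theta$, $\kappa>1$ and numbers with
$$
0\le h_K(\theta)<\alpha<\beta<\kappa\beta<\beta'<h_M(\theta).
$$
Let $n$ be the first index of $\Delta_\ell$ with $h_{M_n}(\theta)>\beta'$, if there is one. For large $\ell$, \eqref{typ} gives $\sum_{k\le n}\PP\{\theta(X_k)>\beta\kappa^\ell\}\ge1/2$. Since $e^{u^2/2}\Psi(u)$ decreases,
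$$
\PP\Bigl\{\max_{k\le n}\theta(X_k)\le\alpha\kappa^\ell\Bigr\}\le
\exp\Bigl(-\tfrac12e^{(\beta^2-\alpha^2)/(2\bar\sigma_\ell^2)}\Bigr).
$$
The right side is eventually at most $\Psi((R+1)/\bar\sigma_\ell)$, so it is summable. Hence a.s., for all large $n$, the inequality $h_{M_n}(\theta)>\beta'$ implies $h_{K_n}(\theta)>\alpha$. This contradicts the choice of $M$.

We shall construct an elementary family with base $M$ that contains $K$ and lies in $\cC$. If $K=M$, take $\{M\}$. Otherwise let $x_1,x_2,\dots$ be a finite or infinite dense sequence of distinct points in $\ext K\setminus M$. Then $K=\co(M\cup\{x_i\})$. Put $d_i=\di(x_i,M)/(2|x_i|)>0$.

\medskip
\emph{Step 3: finding the parameters of the family.}
Fix $m$ and $\e\in(0,1)$ such that the balls $U_i=B(x_i,\e)$, $i\le m$, are disjoint and $8\e<\di(x_i,M)$. Take $\kappa\in(1,1+\e)$ with $(\kappa-1)R<\e/2$. Consider those $\ell$ for which $\Delta_\ell$ contains an $n$ with $d_H(M_n,M)<\e$, and let $n_\ell$ be the last such $n$. Put $Y_k=X_k/b(n_\ell)$ for $k\le n_\ell$. Let $p_\ell$ be the probability that $\{Y_k\}$ meets every $U_i$. By Lemma \ref{Lext} and the choice of $M$, this event a.s.\ occurs for infinitely many $\ell$. Thus $\sum p_\ell=\infty$. From now on $\ell$ is large and $p_\ell>0$.

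Let $q_{ik}=q(Y_k,U_i)$. By \eqref{upper} and \eqref{small}, $\min_{i,k}q_{ik}\to\infty$, and
$$
p_\ell\le\sum_{k_1,\dots,k_m\ \rm distinct}\ \prod_ie^{-q_{ik_i}} .
$$
As in the usual decoupling argument, color the indices independently and uniformly with $m$ colors. Averaging shows that some partition $J_1,\dots,J_m$ of $[1,n_\ell]$ satisfies $p_\ell\le m^m\prod_i\sum_{k\in J_i}e^{-q_{ik}}$. Split $J_i$ according to the integer part of $q_{ik}$. Since $\sum_{j\ge2}j^{-2}<1$, there are integers $j_i$ and nonempty sets $I_i\subset J_i$ with
\begin{equation}\label{classes}
j_i\le q_{ik}<j_i+1\quad(k\in I_i),\qquad
p_\ell\le m^m\prod_ij_i^2\,\#I_i\,e^{-j_i}.
\end{equation}
For $k\in I_i$ there is $h\in U_i$ with $|h|_H^2<2(j_i+1)$. Applying \eqref{shift} to $ch$ and using \eqref{small}, we obtain for every real $c$
\begin{equation}\label{ray}
\PP\{|Y_k-cx_i|<(|c|+1)\e\}\ge\tfrac12e^{-c^2(j_i+1)},\qquad k\in I_i .
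\end{equation}

Define $r_i(\ell)\ge0$ by $\#I_i=\exp(r_i(\ell)^2j_i)$. For $c=\min(r_i(\ell),1)$, the probabilities in \eqref{ray} sum to at least $1/(2e)$. So $K_{n_\ell}$ meets $B(cx_i,2\e)$ with probability bounded away from $0$. On the other hand, $\PP\{d_H(K_{n_\ell},M)<2\e\}\to1$. Hence $\di(cx_i,M)<4\e$. By the choice of $\e$ this forces $r_i(\ell)<1$, and
\begin{equation}\label{r}
\di(r_i(\ell)x_i,M)<4\e,\qquad 1-r_i(\ell)^2\ge1-r_i(\ell)\ge d_i .
\end{equation}
Put
$$
\lambda_\ell=\sum_{i\le m}j_i\bigl(1-r_i(\ell)^2\bigr),\qquad w_i(\ell)=j_i/\lambda_\ell\in[0,1/d_i].
$$
Then $\sum_iw_i(\ell)(1-r_i(\ell)^2)=1$ and $\lambda_\ell\to\infty$. By \eqref{classes}, $p_\ell\le e^{-(1-\e)\lambda_\ell}$ for large $\ell$. Therefore
\begin{equation}\label{div}
\sum_\ell e^{-(1-\e)\lambda_\ell}=\infty .
\end{equation}
Discard the $\ell$ with $(1-\e)\lambda_\ell>(1+\e)\ln\ell$, which preserves \eqref{div}. If $\tau<\infty$, then \eqref{var}, \eqref{upper} and $\sigma(Y_k)\le\kappa\bar\sigma_\ell$ give, for the remaining $\ell$,
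\begin{equation}\label{w}
(\tau+\e)^2w_i(\ell)\ge\frac{1-\e}{(1+\e)^3}(|x_i|-\e)^2-o(1).
\end{equation}

Call a point of $\prod_{i\le m}([0,1]\times[0,1/d_i])$ \emph{essential} if, for each of its neighborhoods, the series \eqref{div} diverges over the $\ell$ for which $(r_i(\ell),w_i(\ell))_{i\le m}$ lies in that neighborhood. An essential point exists by compactness.

Now take a sequence of pairs $(m,\e)$ with $\e\to0$ and with $m$ eventually covering every index $i$. Choose an essential point for each pair. Along a subsequence these points converge coordinatewise to some $(r_i,w_i)_i$. By \eqref{r} and \eqref{w},
\begin{equation}\label{par}
r_ix_i\in M,\qquad \sum_iw_i(1-r_i^2)\le1,\qquad \tau^2w_i\ge|x_i|^2\ \text{ if }\tau<\infty .
\end{equation}

\medskip
\emph{Step 4: other configurations also recur.}
Let $z_u=c_ux_{i(u)}$, $u=1,\dots,N$, be points outside $M$. Suppose that each $i$ occurs among the $i(u)$ at most twice, and at most once if $r_i=0$. Suppose also that
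\begin{equation}\label{cheap}
\sum_uw_{i(u)}\bigl(c_u^2-r_{i(u)}^2\bigr)<1 .
\end{equation}
We show that $K'=\co(M\cup\{z_1,\dots,z_N\})\in\cC$. We may assume $N\ge1$.

Let $C=3+\max_u|c_u|$. Take a pair $(m,\e)$ far along the subsequence, and keep only the $\ell$ whose parameters are close to its essential point. The series \eqref{div} still diverges, and we can arrange that:

-- all $i(u)\le m$, and the balls $V_u=B(z_u,C\e)$ miss $M^{3\e}$;

-- $r_{i(u)}(\ell)>0$ whenever $r_{i(u)}>0$;

-- the sum \eqref{cheap}, computed with $r_i(\ell)$ and $w_i(\ell)$, is at most $1-\e$.

\noindent If $r_i(\ell)>0$, then $\#I_i\ge2$. So there are pairwise disjoint sets $I'_u\subset I_{i(u)}$ with $\#I'_u\ge\#I_{i(u)}/3$.

For ${\bf k}=(k_u)\in\prod_uI'_u$, let $G_{\bf k}$ be the event that the hull of $0$ and the $Y_k$ with $k\notin\{k_u\}$ is at distance less than $3\e$ from $M$. It occurs if $d_H(K_{n_\ell},M)<2\e$ and all $|Y_{k_u}|<\e$. Hence $\PP(G_{\bf k})\ge1/2$ for large $\ell$, uniformly in $\bf k$. Moreover, $G_{\bf k}$ is independent of the $Y_{k_u}$.

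The events $G_{\bf k}\cap\{Y_{k_u}\in V_u\text{ for all }u\}$ are pairwise disjoint, because on such an event $k_u$ is the only index $k\in I'_u$ with $Y_k\notin M^{3\e}$. Summing over $\bf k$ and using \eqref{ray}, we get
$$
\PP\bigl\{d_H(\co(K_{n_\ell}\cup\{0\}),K')\le C\e\bigr\}
\ge\frac12\prod_u\frac{\#I_{i(u)}}6\,e^{-c_u^2(j_{i(u)}+1)}
\ge c'e^{-(1-\e)\lambda_\ell},
$$
with $c'>0$ independent of $\ell$. These probabilities have an infinite sum.

Choose an integer $g$ with $(R+1)\kappa^{1-g}<\e$. Let $\widetilde K_\ell$ be the hull of $0$ and the $Y_k$ with $\nu_{\ell-g}<k\le n_\ell$. By \eqref{sum}, all the omitted $Y_k$ have norm at most $\e$, outside events with summable probabilities. Hence
$$
\sum_\ell\PP\{d_H(\widetilde K_\ell,K')\le(C+1)\e\}=\infty .
$$
The series diverges over some residue class modulo $g$, and on such a class the $\widetilde K_\ell$ are independent. By the Borel--Cantelli lemma, a.s.\ $d_H(K_{n_\ell},K')\le(C+2)\e$ infinitely often. Letting $\e\to0$ gives $K'\in\cC$.

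\medskip
\emph{Step 5: conclusion.}
Every $w_i$ is positive, since otherwise Step 4 would put arbitrarily large multiples of $x_i$ in $Q$. Let $\cF$ be the elementary family with base $M$ and list
$$
v_i=x_i/\sqrt{w_i},\qquad a_i=w_ir_i^2 .
$$
By \eqref{par}, it is well defined and has amplitude at most $\tau$. It contains $K$, for $s_i=0$ and $t_i=\sqrt{w_i}$.

An endpoint $cx_i\notin M$ of a segment in \eqref{elem} has $|c|>r_i$ and costs $w_i(c^2-r_i^2)$. Endpoints in $M$ can be omitted. So Step 4 shows that $\cC$ contains all members of $\cF$ given by finitely supported systems of cost less than $1$. Any other member is the closure of an increasing union of these, obtained by shrinking and truncating. Since $\cC$ is compact, $\cF\subset\cC$.

Finally, if $K$ is symmetric, the sets $\co(M\cup\rho K)$, $0\le\rho\le1$, are symmetric members of $\cF$. They form a path from $K$ to the connected set $\cM$. Thus the symmetric members of $\cC$ form a connected set. \hfill$\Box$

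\begin{cor}
A set $K\in\cK$ belongs to the cluster set of some regular sequence if and only if $0\in K$ and $A(K)<\infty$. For every regular $X$ we have a.s.
$$
\sup_{K\in C(X)}\sqrt{A(K)}\le\limsup_n\frac{|X_n|}{b(n)} .
$$
\end{cor}

\noindent{\bf Proof.} The right side equals the number $R$ of the preceding proof. In an elementary family, the system with a single nonzero coordinate $t_i=1$ is admissible. So every such family contained in $C(X)$ has amplitude at most $R$. By Theorem \ref{T2}, the same cluster set is produced by a sequence $X'$ with $\tau(X')\le R$. Theorem \ref{T1}(a) then gives $0\in K$ and $A(K)\le R^2$.

Conversely, let $0\in K$ and $A(K)<\infty$. We can satisfy \eqref{ci}, with $c_i\to0$ if the list is infinite. All members of the family \eqref{list} lie in $\co(M\cup\{\pm(\sqrt{a_i}+1)v_i\})$. This set is compact, because the added points with index $i$ are within $c_i$ of $M$. Hence the family is relatively compact in $\cK$. Apply Lemma \ref{Lconstr} to its subfamilies of finite type, with $\cS=\{M\}$. \hfill$\Box$

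\subsection{The role of independence}

Without independence, the sum over extreme points is replaced by a single distance.

\begin{teo}\label{T3}
Let $\tau\in[0,\infty)$ and $\mathcal G_\tau=\{K\in\cK:0\in K,\ d_H(K,-K)\le2\tau\}$. Every centered jointly Gaussian sequence with $\tau(X)\le\tau$ satisfies $C(X)\subset\mathcal G_\tau$ a.s. For some such sequence, $C(X)=\mathcal G_\tau$ a.s.
\end{teo}

\noindent{\bf Proof.} Fix $\theta\in\Theta$ and rational $\kappa>1$, $\alpha>0$, $\beta>\alpha+2\tau$. For given $\ell$ put $Y_k=X_k/\kappa^\ell$. Let $n^*$ be the largest $n\le\nu_\ell$ with $\E\max_{k\le n}\theta(Y_k)\le(\alpha+\beta)/2$. This expectation is unchanged when $\theta$ is replaced by $-\theta$. By Gaussian concentration, each of the events
$$
\max_{k\le n^*}\theta(Y_k)>\beta,\qquad \max_{k\le n^*+1}(-\theta)(Y_k)<\alpha
$$
has probability at most $\exp(-(\beta-\alpha)^2/(8\bar\sigma_\ell^2))$. The second event is considered only if $n^*<\nu_\ell$. The bound is summable by \eqref{var}. Hence a.s.\ no limit point satisfies both $h_K(\theta)>\kappa\beta$ and $h_K(-\theta)<\alpha$. Limit points contain $0$, so varying the parameters gives $C(X)\subset\mathcal G_\tau$.

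For the example, let $\{F_p\}\subset\mathcal G_\tau$ have cluster set $\mathcal G_\tau$. At stage $p$, take a finite $1/p$-net $\{y_i\}$ in $F_p$, and points $y_i'\in F_p$ with $|y_i+y_i'|\le2\tau$. Let $D=4p(1+\|F_p\|)$. Trial $u=1,\dots,L$ consists of the vectors
$$
D^{L+u}\Bigl(\zeta_u\frac{y_i+y_i'}2+\xi_{uij}\frac{y_i-y_i'}2\Bigr),\qquad j=1,\dots,2^L,
$$
for all $i$, placed on the first indices with $b(n)\ge D^{L+u}$. Here the variables $\zeta_u\sim N(0,1/(2\ln L))$ and $\xi_{uij}\sim N(0,1/(2L\ln2))$ are all independent. Vectors outside the trials are zero.

For large $L$ the indices satisfy \eqref{place}, and
$$
\sigma(X_n)\sqrt{\ln_3n/\ln n}\le(1+1/p)\tau+1/p .
$$
As $L\to\infty$, the quantities $\max_j\xi_{uij}$ and $-\min_j\xi_{uij}$ tend to $1$ in probability, simultaneously for all $u$ and $i$. So do $\max_u\zeta_u$ and $\max_u|\zeta_u|$.

Let $n$ be the last index of the trial with the largest $\zeta_u$. With probability tending to $1$, that trial contributes to $K_n$ a set within $1/p$ of $\co\{y_i,y_i'\}$, and all earlier vectors have norm at most $b(n)/p$. Choose $L$ so that this probability is at least $1-2^{-p}$ and stage $p$ begins after stage $p-1$ has ended. Then a.s.\ $d_H(K_n,F_p)\to0$ along these indices. \hfill$\Box$

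\medskip
\noindent{\bf Remark 1.} Let $\B=\mathbb R^d$ be Euclidean. The least value of $\tau(X)^2$ for which $[0,1]^d$ can be a limit point is $d\,2^{d-1}$ for independent vectors, and $d/4$ for jointly Gaussian ones. For $d\ge2$, a ball $K$ that contains $0$ and has center $z\ne0$ has uncountably many extreme points outside $-K$, so $A(K)=\infty$. For independent vectors, it can be a limit point only if $\tau(X)=\infty$ and $\{K_n\}$ is a.s.\ unbounded. For jointly Gaussian vectors, $\tau(X)=|z|$ suffices.

\medskip
\noindent{\bf Remark 2.} The closing remark of \cite{D} derives relative compactness from bounded second moments. This needs an additional assumption in infinite dimension. Take $X_n=\xi_ne_n$ in $\ell_2$, with independent standard normal $\xi_n$. Then $|\xi_n|>b(n)/2$ infinitely often, so $\{X_n/b(n)\}$, and hence $\{K_n\}$, is not relatively compact. This is why regularity is a separate hypothesis in Theorem \ref{T2}. Theorems \ref{T1} and \ref{T3} do not require it.

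\noindent{\bf Abstract}

Davydov showed that every symmetric convex compact subset of a separable Banach space is the almost sure limit of the hulls $\co\{X_1,\dots,X_n\}/\sqrt{2\ln n}$ of some independent centered Gaussian vectors. We study the limit points of such hulls. They can be non-symmetric only if the variances reach the order $\ln n/\ln\ln\ln n$ along a subsequence. For a given set containing the origin, the optimal constant is an explicit, possibly infinite, sum over its extreme points. When the normalized hulls are almost surely relatively compact, we determine all possible cluster sets. We also find the optimal constant for jointly Gaussian sequences with arbitrary dependence.

\end{document}
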